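\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On Cooperative Data Exchange with Prescribed Budgets over Any Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study data exchange among $k$ clients that share a noiseless broadcast channel. Each client holds some of $n$ packets in $\F_q$, or linear combinations of them, wants all $n$ packets, and has its own budget of transmissions. For $q>k$ it is known that integer budgets can be met whenever they satisfy the cut-set bounds. Over small fields this is false. We prove that, over every field, such budgets can be met by a linear scheme once $7\lceil\log_q 4k\rceil$ transmissions are added in total, \emph{no matter which clients they are given to}. The scheme is found in expected polynomial time, and for fixed $q$ the number of added transmissions is optimal up to a constant factor. In particular, for $k\ge 56$ the load of the busiest client can be brought within one transmission of the optimum, even over $\F_2$. Over each fixed field, minimizing this load exactly among linear schemes is NP-hard.
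\end{abstract}

\section{Introduction}

Wireless devices that have each received part of a file can often complete it among themselves, without further help from the base station. El Rouayheb, Sprintson and Sadeghi~\cite{ESS10} formalized this task as \emph{cooperative data exchange}. For $k$ clients and a field of size at least $k$, they gave an algorithm that uses at most twice the optimal number of transmissions. Their algorithm does not control who transmits, and they asked for schemes that share the work fairly.

In this paper each client has a \emph{budget}, which limits the number of its transmissions, and the field is fixed in advance. The field may be $\F_2$, in which case every transmission is an XOR of packets.

For an illustration, take four packets $x_1,\dots,x_4$ and seven clients. The first client holds all the packets and has budget two. Each of the other six holds a different pair of packets and has budget zero. Over $\F_3$ the first client can send $x_1+x_3+x_4$ and $x_2+x_3+2x_4$, and everybody decodes (compare~\cite{ECS07}). Over $\F_2$ the budgets cannot be met, because $\F_2^2$ does not contain four pairwise independent vectors. One more transmission is enough, however, and \emph{any} of the seven clients can make it. That client sends the sum of two packets that it holds. The first client then sends two more sums, chosen so that the three coefficient vectors span all vectors of even weight. We show that this freedom of placement is a general phenomenon.

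Over large fields the problem is well understood. The minimum total number of transmissions can be found in polynomial time~\cite{SSBE10,CW14,MPEGR16}. Milosavljevic \emph{et al.}~\cite{MPEGR16} showed that for field size $q>k$ every integer budget vector that satisfies the cut-set bounds can be met; see also~\cite{CW14}. Work on weighted costs and fairness~\cite{MPEGR16,DCZKS16} therefore optimizes over the cut-set region, which goes back to the omniscience problem of Csisz\'ar and Narayan~\cite{CN04}.

Less is known over a fixed small field. Binary schemes have been built by packing arguments for special packet distributions~\cite{NN10,MCS26}. In general, deciding whether given budgets can be met is NP-hard, already for a single sender~\cite{ECS07}. The standard remedy is random linear binning with a union bound over the cuts. It adds about $\log_q k$ transmissions to \emph{every} budget, and so about $k\log_q k$ in total.

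\textbf{Contribution.} We prove that $t=7\lceil\log_q 4k\rceil$ additional transmissions in total suffice, for every integer point of the cut-set region and every way of assigning them to the clients (Theorem~\ref{thm:main}). Thus $k-1$ clients can keep their large-field budgets exactly, while one arbitrarily chosen client pays for the small field. Alternatively, if $k\ge56$, the cost can be spread so that no budget grows by more than one. Such statements do not follow from a bound on the total number of transmissions. To our knowledge, no bound on the total excess over prescribed budgets that is sublinear in $k$ was known for fixed $q$. The order $\log_q k$ cannot be improved (Lemma~\ref{lem:lower}), and neither can the excess of one per client (Lemma~\ref{lem:hard}).

The proof builds on several earlier ideas. Intersecting a family of subspaces with a generic hyperplane is Lov\'asz's construction of the Dilworth truncation~\cite{L77}, and our theorem can be read as a small-field version of it. Choosing a vector outside a few subspaces comes from~\cite{JSCEEJT05,ESS10}. Merging groups of clients that share many packets appears in~\cite{DKS15,CAZ16}. The spectral gap of the lattice of subspaces is classical, and Rossman~\cite{R19} used it to prove sharp thresholds. The main new step combines this gap with the convexity of polymatroids, and controls all $2^k$ cuts at once without a union bound.

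\textbf{Organization.} Section~\ref{sec:model} defines the problem. Section~\ref{sec:bounds} proves the lower bounds and states the main theorem. Section~\ref{sec:alg} gives the algorithm and proves the theorem. Section~\ref{sec:cost} treats fairness and weighted costs, and Section~\ref{sec:conclusion} lists open questions.

\section{Model}\label{sec:model}

There are $n$ packets $x_1,\dots,x_n$ in $\F=\F_q$ and a set $C=\{1,\dots,k\}$ of $k\ge2$ clients. We identify a linear combination of packets with its coefficient vector in $V=\F^n$. Client $i$ initially knows the combinations in a subspace $Y_i\subseteq V$. The instance is \emph{uncoded} if each client simply holds a subset of the packets, as in~\cite{ESS10}. For any indexed family of subspaces we write $Y_S=\sum_{i\in S}Y_i$. We assume that $Y_C=V$ and that the subspaces $Y_i$ are known to all clients. For a nonnegative vector $u$ we write $u(S)=\sum_{i\in S}u_i$ and $|u|=u(C)$.

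In a \emph{linear scheme}, each client $i$ broadcasts some combinations from $Y_i$, and all clients receive them without error. The span $W$ of the transmitted vectors must satisfy $Y_i+W=V$ for every $i$. Mixing overheard packets into later transmissions would not change $W$. A vector $u\in\mathbb{Z}_{\ge0}^k$ is \emph{achievable} if there is a linear scheme over $\F$ in which each client $i$ makes at most $u_i$ transmissions.

The \emph{cut-set region} $\cR$ is the set of all $r\in\mathbb{Z}_{\ge0}^k$ such that
\begin{equation}\label{eq:cut}
r(C\setminus S)\ge n-\dim Y_S\qquad(\emptyset\ne S\subseteq C).
\end{equation}
The clients in $S$ must learn what they lack from the other clients. Hence~\eqref{eq:cut} is necessary for every scheme with a fixed schedule in which client $i$ sends $r_i$ symbols, including nonlinear and interactive schemes. With $D=n-|r|$, it takes the form
\begin{equation}\label{eq:level}
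\dim Y_S\ge D+r(S)\qquad(\emptyset\ne S\subseteq C).
\end{equation}
Throughout the paper,
\[
a=\lceil\log_q 4k\rceil,\qquad t=7a,
\]
so that $q^{-a}\le 1/(4k)$.

We use two classical results; both can be found in~\cite{S03}.

\begin{fact}[Rado~\cite{R42}, Edmonds~\cite{E70}]\label{fact:rado}
Let $A_1,\dots,A_k$ be subspaces and let $u\in\mathbb{Z}_{\ge0}^k$. The largest dimension spanned by a choice of at most $u_i$ vectors from each $A_i$ is
\[
\min_{S\subseteq C}\{\dim A_S+u(C\setminus S)\}.
\]
An optimal choice can be found in polynomial time, by matroid intersection applied to bases of the $A_i$.
\end{fact}

A \emph{polymatroid function} is a nondecreasing submodular function $f:2^C\to\mathbb{R}$ with $f(\emptyset)=0$. Let $P(f)$ be the convex set of all $z\in\mathbb{R}_{\ge0}^k$ with $z(S)\le f(S)$ for every $S$. For an ordering $\sigma$ of $C$, the \emph{greedy vector} $v^\sigma(f)$ has $i$-th coordinate $f(T\cup\{i\})-f(T)$, where $T$ is the set of predecessors of $i$. Note that $v^\sigma(f)$ is linear in $f$.

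\begin{fact}[Edmonds~\cite{E70}]\label{fact:edmonds}
Let $f$ be a polymatroid function. Every greedy vector lies in $P(f)$. Every point of $P(f)$ is coordinatewise at most some convex combination of greedy vectors. For every $u\in\mathbb{R}_{\ge0}^k$, the maximum of $|z|$ over all $z\in P(f)$ with $z\le u$ is $\min_{S\subseteq C}\{f(S)+u(C\setminus S)\}$.
\end{fact}

\section{Upper and Lower Bounds}\label{sec:bounds}

We first show that a logarithmic number of additional transmissions can be necessary. The examples are standard single-sender instances.

\begin{lemma}\label{lem:lower}
For all $q$ and $k\ge2$ there are an uncoded instance and a vector $r\in\cR$ such that every scheme with a fixed schedule, linear or not, makes at least $|r|+\frac12\log_q k-2$ transmissions. For $k\ge q+2$ there is a coded instance in which the bound is $|r|+\lfloor\log_q(k-2)\rfloor$.
\end{lemma}
\begin{IEEEproof}
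In both instances client~1 holds all the packets, and clients are duplicated as needed to bring their number to $k$. If two distinct values of $(x_1,\dots,x_n)$ look the same to some client, they must produce different transcripts.

For the first claim, let $n$ be the largest integer with $\binom n2\le k-1$, so that $(n+1)^2>k$. For each pair of packets take a client that lacks exactly that pair. Then $r=(2,0,\dots,0)\in\cR$. The packet vectors of Hamming weight at most one must have distinct transcripts, and there are at least $n+1>\sqrt k$ of them.

For the second claim, let $s=\lfloor\log_q(k-2)\rfloor$ and $n=2s$. Identify $\F^n$ with the plane over $\F_{q^s}$. For each of the $q^s+1$ lines $Z$ through the origin, take a client with the subspace $Z^\perp\subseteq\F^n$. Then $r=(s,0,\dots,0)\in\cR$. Any two packet vectors differ by an element of some $Z$, so all $q^{2s}$ transcripts are distinct.
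\end{IEEEproof}

The next lemma concerns equal budgets. It adapts the coloring reduction of~\cite{ECS07}.

\begin{lemma}\label{lem:hard}
For each fixed $q$, it is NP-hard to decide whether $(2,\dots,2)$ is achievable, even for uncoded instances with $(2,\dots,2)\in\cR$. There are such instances with arbitrarily many clients in which it is not achievable.
\end{lemma}
\begin{IEEEproof}
Given a graph, create one packet per vertex and give all of these to client~1. For each edge create a client that holds all vertex packets except those of its two endpoints, together with two new packets that nobody else holds. A nonempty set $S$ of clients lacks two packets for each edge client outside $S$, and at most two more if $1\notin S$. Hence $(2,\dots,2)\in\cR$.

Consider a linear scheme with these budgets. Since client~1 decodes, the two transmissions of an edge client are linearly independent on its two new packets. They therefore have coefficient zero in any combination by which another client computes a vertex packet. So each edge client recovers its endpoints using only its own packets and the transmissions of client~1. This means that, in the two-row coding matrix of client~1, adjacent vertices have independent columns. Conversely, such a matrix gives a scheme in which the new packets are sent uncoded. Since $\F^2$ has $q+1$ lines through the origin, the matrix exists if and only if the graph is $(q+1)$-colorable. This is NP-hard to decide, and it fails for large complete graphs.
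\end{IEEEproof}

Our main result is the following upper bound, which is proved in the next section.

\begin{theorem}\label{thm:main}
Consider any instance with $k\ge2$ clients over any finite field $\F_q$. For every $r\in\cR$ and every $e\in\mathbb{Z}_{\ge0}^k$ with
\[
|e|=7\lceil\log_q 4k\rceil,
\]
the vector $r+e$ is achievable. A scheme can be found with an expected number of field operations that is polynomial in $n$ and $k$.
\end{theorem}

\begin{remark}
The theorem depends on the fact that every sender is also a receiver. Let $V$ be the direct sum of $m$ copies of $\F^2$. Give each copy to a helper that has budget one and does not need to decode. For each of the $q+1$ lines of $\F^2$, take a receiver with budget zero that knows this line in every copy. Each receiver alone can be served within the budgets. However, every transmission of a helper is already known to some receiver, and each receiver needs $m$ useful transmissions. A linear scheme therefore needs at least $m/(q+1)$ additional transmissions.
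\end{remark}

\section{A Randomized Algorithm}\label{sec:alg}

Independent random coefficients cannot give Theorem~\ref{thm:main}. For instance, a client with budget one would leave out a packet that nobody else holds with probability $1/q$. Our algorithm instead chooses the \emph{span} of the transmissions at random. It then looks for a basis of this span that the clients can supply within the budgets $u=r+e$.

\medskip
\noindent\textsc{Algorithm BE} (\emph{Budgeted Exchange})
\begin{enumerate}
\item Set $d=\max\{0,\,n-|u|\}$.
\item Draw $d$ independent uniform linear functionals on $V$. Let $K$ be their common kernel.
\item Using Fact~\ref{fact:rado}, choose at most $u_i$ vectors from each $K\cap Y_i$ so that the span $W$ of all chosen vectors has maximum dimension.
\item If $Y_i+W\ne V$ for some $i$, return to Step~2. Otherwise each client broadcasts the combinations chosen for it.
\end{enumerate}
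\medskip

By Fact~\ref{fact:rado}, Step~3 finds $|u|$ independent vectors exactly when
\[
\dim\sum_{i\in S}(K\cap Y_i)\ge u(S)\quad\text{for all }S\subseteq C.
\]
After two lemmas on random kernels, we bound this dimension for one fixed set $S$. The failure probability is then only polynomially small in $k$, which is too large for a union bound. The last subsection passes from one set to all sets.

\subsection{Random kernels}

Let $\varphi_1,\varphi_2,\dots$ be independent uniform linear functionals on $V$. Put $\pi_j=(\varphi_1,\dots,\varphi_j):V\to\F^j$ and $K_j=\ker\pi_j$, with $K_0=V$. For a subspace $A$ let $\delta_j(A)=j-\dim\pi_j(A)$. This number is nonnegative and nondecreasing in $j$, and
\begin{equation}\label{eq:defect}
\dim(K_j\cap A)=\dim A-j+\delta_j(A).
\end{equation}

\begin{lemma}\label{lem:onto}
For every subspace $A$,
\[
\Pr[\pi_j(A)\ne\F^j]\le\E\,\delta_j(A)\le q^{\,j-\dim A}.
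\]
\end{lemma}
\begin{IEEEproof}
The number of nontrivial combinations of $\varphi_1,\dots,\varphi_j$ that vanish on $A$ is $q^{\delta_j(A)}-1\ge\delta_j(A)$. Its expectation is $(q^j-1)q^{-\dim A}$.
\end{IEEEproof}

The next lemma is a form of the known spectral gap of the lattice of subspaces (see~\cite{R19}). We include a short proof.

\begin{lemma}\label{lem:var}
Let $f$ be a real function on the subspaces of $V$. For $h\ge1$ and $0\le d\le h$,
\begin{align}
\Var\,\E[f(K_h)\mid\pi_d]&\le q^{\,d-h}\Var f(K_h),\label{eq:contract}\\
\Var f(K_h)&\le2\,\E\big[(f(K_h)-f(K_{h-1}))^2\big].\label{eq:poincare}
\end{align}
\end{lemma}
\begin{IEEEproof}
View $\pi_h$ as a uniform $h\times n$ matrix $\Phi$, and fix a nontrivial additive character $\chi$ of $\F$. Take the Fourier expansion
\[
f(\ker\Phi)=\sum_{N\in\F^{n\times h}}c_N\,\chi(\tr(\Phi N)).
\]
For every invertible $h\times h$ matrix $M$ we have $\ker M\Phi=\ker\Phi$, and hence $c_{NM}=c_N$.

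Conditional expectation given the first $d$ rows of $\Phi$ keeps exactly the terms in which the last $h-d$ columns of $N$ vanish. Let $N\ne0$ and fix a nonzero row of $N$. For uniform invertible $M$, the same row of $NM$ is uniform on $\F^h\setminus\{0\}$. So the fraction of the orbit of $N$ that is kept is at most $(q^d-1)/(q^h-1)\le q^{d-h}$. Summing $|c_N|^2$ over the nonzero orbits gives~\eqref{eq:contract}, by Parseval's identity.

Now write $X=f(K_h)$ and $X'=\E[X\mid\pi_{h-1}]$. Then $\Var X=\Var X'+\E[(X-X')^2]$. The first term is at most $\frac12\Var X$ by~\eqref{eq:contract}. The second is at most $\E[(X-f(K_{h-1}))^2]$, because $X'$ is the best mean-square predictor of $X$ from $\pi_{h-1}$. This gives~\eqref{eq:poincare}.
\end{IEEEproof}

\subsection{Merging subspaces}

In this subsection and the next, $D\ge3a$ is a fixed integer and $\ell=D-2a$. For a subspace $A$ put $w(A)=\dim A-D$. Families of subspaces are indexed, so repetitions are allowed. A \emph{coarsening} of a family is obtained by partitioning its index set and summing the members in each block. We use the following terms.
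\begin{itemize}
\item Two members $A,B$ are \emph{linked} if $\dim(A\cap B)\ge\ell$.
\item A family $A_1,\dots,A_p$ is \emph{dense} if $p\ge2$ and $\sum_iw(A_i)\ge w(\sum_iA_i)$.
\item A family is \emph{connected} if every coarsening with at least two members is dense.
\item A family is \emph{reducible} if every coarsening with at least two members contains a linked pair or a dense subfamily.
\end{itemize}
Connected families are reducible, and so are coarsenings of reducible families. Density says that the kernel of the summation map $\bigoplus_iA_i\to\sum_iA_i$ has dimension at least $(p-1)D$. Hence a dense family stays dense when its members are enlarged.

\begin{lemma}\label{lem:merge}
Suppose that a family can be turned into a single subspace by a sequence of steps, each of which replaces a linked pair or a connected subfamily by its sum. Then the family is reducible.
\end{lemma}
\begin{IEEEproof}
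Fix a partition of the index set with at least two blocks. Consider the first step that joins indices from different blocks. Each input of this step lies within one block. If the inputs are a linked pair, then the sums of their two blocks are linked. If the inputs are a connected subfamily, then grouping them by block gives a dense family. Enlarging each group to the sum of its whole block gives a dense subfamily of the coarsening.
\end{IEEEproof}

Reducibility survives division by most vectors of a suitable member.

\begin{lemma}\label{lem:step}
Consider a reducible family of $m\ge2$ subspaces of a space $U$, with no linked pair. Then there are a member $A$ with $\dim A>D$ and $m-1$ subspaces of dimension at most $\ell$ with the following property. For every $b\in A$ outside these subspaces, the image of the family in $U/\langle b\rangle$ is reducible.
\end{lemma}
\begin{IEEEproof}
The family contains a dense subfamily $A_1,\dots,A_p$. Suppose that $w(A_i)\le0$ for all $i\le p$. Then $w(\sum_iA_i)\le\sum_iw(A_i)\le w(A_j)$ for each $j$, so all the $A_j$ equal their sum. Density now gives $(p-1)w(A_1)\ge0$. Thus $A_1=A_2$ has dimension $D\ge\ell$, and this is a linked pair, a contradiction. So some member $A$ has $\dim A>D$.

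Merge the family into a single subspace as follows, recording some subspaces along the way. Reducibility guarantees that one of the two rules always applies.
\begin{enumerate}
\item If the current family has a linked pair, record an $\ell$-dimensional subspace of its intersection, and merge the pair.
\item Otherwise, take an inclusion-minimal dense subfamily $B_1,\dots,B_p$. Let $B_*$ be the current member that has absorbed $A$ (possibly $A$ itself). Choose $p-1$ of the members $B_j$ other than $B_*$, and record $B_j\cap A$ for each of them. Then merge $B_1,\dots,B_p$.
\end{enumerate}
In the second rule $\dim(B_j\cap A)\le\dim(B_j\cap B_*)<\ell$, because no pair is linked. A step that merges $p$ members records $p-1$ subspaces, so $m-1$ subspaces are recorded in all.

Let $b\in A$ lie outside the recorded subspaces, and denote images in $U/\langle b\rangle$ by bars. We check that the same sequence of steps satisfies Lemma~\ref{lem:merge} in the quotient. A linked pair stays linked, because its recorded subspace keeps its dimension.

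In a step of the second kind, $b$ lies in at most one of $B_1,\dots,B_p$. Let $B$ be their sum, and partition $\{1,\dots,p\}$ into at least two blocks. A block $J$ with $|J|\ge2$ is not dense, by minimality. Hence
\[
w(\overline{B_J})\ge w(B_J)-1\ge\sum_{j\in J}w(B_j).
\]
For a block $\{j\}$ we have $w(\overline{B_j})=w(B_j)-\mathbf 1[b\in B_j]$. Summing over the blocks,
\begin{align*}
\sum_Jw(\overline{B_J})&\ge\sum_{j=1}^pw(B_j)-\mathbf 1[b\in B]\\
&\ge w(B)-\mathbf 1[b\in B]=w(\overline B).
\end{align*}
So $\overline{B_1},\dots,\overline{B_p}$ is connected, and Lemma~\ref{lem:merge} applies.
\end{IEEEproof}

\subsection{One set of clients}

Let $A_1,\dots,A_m$ span a space $U$. A linear map $\pi:U\to\F^d$ with kernel $K$ \emph{fits} this family if
\[
\pi(A_i)=\F^d\ \text{for all }i\quad\text{and}\quad K=\sum_i(K\cap A_i).
\]
For given $d$, this depends only on $K$.

\begin{lemma}\label{lem:fit}
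Consider a connected family of $m$ subspaces that span $V$, where $2\le m\le k+1$. Let $d_0=D-3a$. For $0\le d\le d_0$, the probability that $\pi_d$ does not fit the family is at most $q^{\,d-d_0}$.
\end{lemma}
\begin{IEEEproof}
We first show that $\pi_{d_0}$ fits with probability at least $1/2$. Put $\beta_*=kq^{-2a}$ and
\[
\beta(y)=k\sum_{D<j\le y}q^{\ell-j}\le\beta_*.
\]
For a family $A_1,\dots,A_m$ with $2\le m\le k+1$ define
\[
\Psi=(m-1)(q^{-a}+\beta_*)+\sum_{i=1}^m\beta(\dim A_i).
\]
Then $\Psi\le kq^{-a}+(2k+1)kq^{-2a}\le\frac14+\frac3{16}<\frac12$.

We claim that if such a family is reducible and spans $U$, then a uniform linear map $\pi:U\to\F^{d_0}$ fails to fit it with probability at most $\Psi$. We use induction on $m+\dim U$. Let $K=\ker\pi$. There are two cases.

First, suppose that some pair, say $A_1,A_2$, is linked. By Lemma~\ref{lem:onto}, $\pi(A_1\cap A_2)=\F^{d_0}$ except with probability at most $q^{d_0-\ell}=q^{-a}$. When this holds, $\pi$ maps both $A_1$ and $A_2$ onto $\F^{d_0}$, and
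\[
K\cap(A_1+A_2)=(K\cap A_1)+(K\cap A_2).
\]
Indeed, if $y_1+y_2\in K$ with $y_i\in A_i$, choose $z\in A_1\cap A_2$ with $\pi(z)=\pi(y_1)$. Then $y_1-z\in K\cap A_1$ and $y_2+z\in K\cap A_2$. For $m=2$ this proves the claim. For $m>2$ it suffices that $\pi$ also fits the family in which $A_1$ and $A_2$ are merged. That family is reducible and its potential is at most $\Psi-q^{-a}$, so the claim follows by induction.

Second, suppose that no pair is linked. Take $A$ from Lemma~\ref{lem:step} and put $y=\dim A>D$. That lemma gives at least $q^y-kq^\ell$ nonzero vectors $b\in A$ for which the image family in $U/\langle b\rangle$ is reducible. In the image the dimension of $A$ drops by one and no dimension grows, so the potential is at most $\Psi'=\Psi-kq^{\ell-y}$.

Fix such a $b$. The event $b\in K$ has probability $q^{-d_0}$, and conditionally on it $\pi$ induces a uniform map on $U/\langle b\rangle$. If the induced map fits the image family, then $\pi$ fits the original family. This is because $b\in K\cap A$ and $K\cap(A_i+\langle b\rangle)=(K\cap A_i)+\langle b\rangle$. By induction,
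\[
\Pr[\pi\text{ fits and }b\in K]\ge q^{-d_0}(1-\Psi').
\]
Whenever $\pi$ fits, $K\cap A$ has exactly $q^{y-d_0}$ elements. Summing over $b$ therefore gives
\[
q^{y-d_0}\Pr[\pi\text{ fits}]\ge(q^y-kq^\ell)\,q^{-d_0}(1-\Psi').
\]
Hence $\Pr[\pi\text{ fits}]\ge(1-kq^{\ell-y})(1-\Psi')\ge1-\Psi$. This proves the claim.

We finish with a sharp-threshold argument as in~\cite{R19}. If $\pi_{d_0}$ fits the given family, then so does $\pi_d$. Surjectivity is clear. For $v\in K_d$, choose $v'\in A_1$ with $\pi_{d_0}(v')=\pi_{d_0}(v)$; then $v'\in K_d\cap A_1$ and $v-v'\in K_{d_0}$. Let $f(K_{d_0})$ be the indicator that $\pi_{d_0}$ fits, and let $\rho\ge1/2$ be its mean. Then $\E[f(K_{d_0})\mid\pi_d]=0$ whenever $\pi_d$ does not fit. By~\eqref{eq:contract},
\[
\rho^2\Pr[\pi_d\text{ does not fit}]\le q^{\,d-d_0}\rho(1-\rho)
\]
for $d<d_0$, and the lemma follows. For $d=d_0$ the bound is trivial.
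\end{IEEEproof}

We now return to the clients. Define
\[
g_j(S)=\dim\sum_{i\in S}(K_j\cap Y_i)\qquad(S\subseteq C).
\]
For every outcome of the functionals, $g_j$ is a polymatroid function.

\begin{lemma}\label{lem:mean}
Let $r\in\cR$ and $D=n-|r|$, and suppose that $h=D-4a\ge0$. Then for every nonempty $S\subseteq C$,
\[
\E\,g_h(S)\ge r(S)+4a-\tfrac12 .
\]
\end{lemma}
\begin{IEEEproof}
We complete the subspaces of $S$ to a connected family. Fix $c\in S$ and a subspace $R\subseteq Y_c$ of dimension $D$, which exists by~\eqref{eq:level}. Also by~\eqref{eq:level}, the image of $Y_T$ in $V/R$ has dimension at least $r(T)$ for each $T\subseteq S$. By Fact~\ref{fact:rado} there are subspaces $B_i\subseteq Y_i$ of dimension $r_i$, for $i\in S$, such that the sum of $R$ and the $B_i$ is direct. Let $Y_0\supseteq R$ be a complement of $B_S$ in $V$, and put $r_0=\dim Y_0-D$.

The family $(Y_i)_{i\in S\cup\{0\}}$ spans $V$. It satisfies $w(Y_T)\ge r(T)$ for every nonempty $T\subseteq S\cup\{0\}$. If $0\notin T$, this is~\eqref{eq:level}. If $0\in T$, it holds because $Y_T\supseteq Y_0\oplus B_{T\setminus\{0\}}$. Moreover, $r(S\cup\{0\})=n-D=w(V)$. Summing over the blocks of a partition shows that the family is connected.

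Suppose that $\pi_d$ fits this family, and let $G=\sum_{i\in S}(K_d\cap Y_i)$. Then $K_d=G+(K_d\cap Y_0)$, and both summands contain $K_d\cap R$. Therefore
\begin{align*}
g_d(S)&\ge(n-d)-(\dim Y_0-d)+(D-d)\\
&=r(S)+D-d.
\end{align*}

Let $J$ be the least $j\in\{0,\dots,h\}$ such that $\pi_{h-j}$ fits. It exists because $\pi_0$ fits. One more functional lowers the dimension of each $K_j\cap Y_i$ by at most one, so
\[
g_h(S)\ge g_{h-J}(S)-kJ\ge r(S)+4a-kJ.
\]
By Lemma~\ref{lem:fit}, $\Pr[J>j]\le q^{-a-j}$ for all $j\ge0$. Hence $\E J\le2q^{-a}\le1/(2k)$.
\end{IEEEproof}

\subsection{All sets at once}

The algorithm uses the kernel $K_d$. For the analysis we draw $3a$ further functionals and average over them. Let $d\ge0$ and $h=d+3a$, and put
\[
\bar g=\E\,g_h,\qquad \tilde g=\E[g_h\mid\pi_d].
\]
Both are polymatroid functions, being averages of such functions. The function $\bar g$ is not random, and the greedy vectors of $\tilde g$ stay close to those of $\bar g$.

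\begin{lemma}\label{lem:greedy}
For every ordering $\sigma$ of $C$,
\[
\E\,\|v^\sigma(\tilde g)-v^\sigma(\bar g)\|_1<\tfrac15 .
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $\sigma$ is the natural order, and we drop it from the notation. Put $\mu_0=0$ and
\[
\mu_i=g_{h-1}(\{1,\dots,i\})-g_h(\{1,\dots,i\}).
\]
Since $K_h\cap Y_i$ has codimension at most one in $K_{h-1}\cap Y_i$, we have $0\le\mu_i\le\mu_{i-1}+1$. Also,
\[
v_i(g_{h-1})-v_i(g_h)=\mu_i-\mu_{i-1}.
\]
Suppose that $p$ of these $k$ differences are positive. Each of those equals one, and the negative differences have total absolute value at most $p$. So the sum of the squared differences is at most $p+p^2\le k^2$ if $p<k$, and it is $k$ if $p=k$.

Apply Lemma~\ref{lem:var} to each $v_i(g_h)$, which is a function of $K_h$. By~\eqref{eq:poincare}, $\sum_i\Var v_i(g_h)\le2k^2$. By linearity, $v_i(\tilde g)=\E[v_i(g_h)\mid\pi_d]$, and its mean is $v_i(\bar g)$. So~\eqref{eq:contract} gives $\sum_i\Var v_i(\tilde g)\le2k^2q^{-3a}$. By the Cauchy--Schwarz inequality,
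\[
\E\,\|v(\tilde g)-v(\bar g)\|_1\le\sqrt{2k^3q^{-3a}}\le\sqrt{1/32}<\tfrac15 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\textsc{Algorithm BE} only returns valid schemes, and each pass takes a polynomial number of field operations. It remains to show that a pass succeeds with probability at least $1/2$.

Let $u=r+e$. If $|u|\ge n$, then $K=V$. We have $\dim Y_S+u(C\setminus S)\ge n$ for all $S$, by~\eqref{eq:cut} if $S\ne\emptyset$ and by assumption if $S=\emptyset$. So $W=V$ by Fact~\ref{fact:rado}, and the pass succeeds.

Otherwise let $D=n-|r|$. Then $d=D-7a>0$ and $h=d+3a=D-4a$. Put $u'=r+\frac47e$. For every $S$,
\begin{equation}\label{eq:split}
u'(S)\le r(S)+4a,\qquad u(S)\le u'(S)+3a.
\end{equation}

By Lemma~\ref{lem:mean} and~\eqref{eq:split}, $\bar g(S)\ge u'(S)-\frac12$ for all $S$. By Fact~\ref{fact:edmonds} there is $z'\in P(\bar g)$ with $z'\le u'$ and $|z'|\ge|u'|-\frac12$, and there is a convex combination
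\[
z=\sum_\sigma\lambda_\sigma v^\sigma(\bar g)\ge z'.
\]
In particular, $z(S)\ge u'(S)-\frac12$ for all $S$.

The weights $\lambda_\sigma$ do not depend on the random functionals. We use the same weights for $\tilde g$, and set
\[
\tilde z=\sum_\sigma\lambda_\sigma v^\sigma(\tilde g),\qquad\eta=\|\tilde z-z\|_1 .
\]
Lemma~\ref{lem:greedy} and the triangle inequality give $\E\eta<1/5$. By Fact~\ref{fact:edmonds}, $\tilde z\in P(\tilde g)$. Hence, simultaneously for all $S$,
\begin{equation}\label{eq:all}
\tilde g(S)\ge\tilde z(S)\ge u'(S)-\tfrac12-\eta .
\end{equation}

Next we compare $\tilde g$ with $g_d$. Let $\gamma=\sum_i\delta_h(Y_i)$ and $\tilde\gamma=\E[\gamma\mid\pi_d]$. Since $\dim Y_i\ge D$, Lemma~\ref{lem:onto} gives $\E\tilde\gamma\le kq^{-4a}<1/20$. Let $S$ be nonempty and fix $c\in S$. The space $\sum_{i\in S}(K_d\cap Y_i)$ contains both $\sum_{i\in S}(K_h\cap Y_i)$ and $K_d\cap Y_c$, and these two subspaces intersect in $K_h\cap Y_c$. By~\eqref{eq:defect},
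\begin{align*}
g_d(S)&\ge g_h(S)+\dim(K_d\cap Y_c)-\dim(K_h\cap Y_c)\\
&\ge g_h(S)+3a-\gamma .
\end{align*}
Take conditional expectations given $\pi_d$, and use~\eqref{eq:all} and~\eqref{eq:split}. We obtain
\[
g_d(S)\ge u(S)-\tfrac12-\eta-\tilde\gamma\qquad\text{for all }S\subseteq C.
\]

Since $\E(\eta+\tilde\gamma)<1/4$, Markov's inequality shows that $\eta+\tilde\gamma<1/2$ with probability at least $1/2$. Assume that this holds. As $g_d(S)$ and $u(S)$ are integers, $g_d(S)\ge u(S)$ for all $S$. So $\dim W=|u|=n-d$, by Fact~\ref{fact:rado}. Moreover, $\delta_d(Y_i)\le\gamma$ always holds, so $\delta_d(Y_i)\le\tilde\gamma<1$. Thus $\pi_d(Y_i)=\F^d$ for every $i$. It follows that $\dim K_d=n-d$, that $W=K_d$, and that $Y_i+W=V$ for every $i$.
\end{IEEEproof}

\section{Relations to Cost Optimization Problems}\label{sec:cost}

Theorem~\ref{thm:main} lets us optimize over $\cR$, as one does over a large field, and then place the additional transmissions where they cost least. We give two examples.

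The \emph{maximum load} of a scheme is the largest number of transmissions made by one client. It is at least
\[
L^*=\min_{r\in\cR}\max_ir_i
\]
for every scheme with a fixed schedule, linear or not.

\begin{corollary}\label{cor:fair}
Over every finite field, a linear scheme with maximum load at most $L^*+\lceil t/k\rceil$ can be found in expected polynomial time. For $k\ge56$ this bound is $L^*+1$.
\end{corollary}
\begin{IEEEproof}
The number $L^*$ is the least $L\in\{0,\dots,n\}$ with $(L,\dots,L)\in\cR$. Membership in $\cR$ can be tested by applying Fact~\ref{fact:rado} in each quotient $V/Y_i$. Apply Theorem~\ref{thm:main} to $r=(L^*,\dots,L^*)$, with $e$ spread as evenly as possible.

For $56\le k\le64$ we have $t\le56\le k$. For $2^{j-1}<k\le2^j$ with $j\ge7$ we have $t\le7(j+2)\le2^{j-1}<k$.
\end{IEEEproof}

By Lemma~\ref{lem:hard}, the additive term one is best possible for linear schemes over each fixed field. The value $L^*$ is not always attained, and it is NP-hard to decide whether it is.

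\begin{corollary}\label{cor:cost}
Suppose that a transmission by client $i$ has a rational cost $\alpha_i>0$. Over every finite field, a linear scheme of cost at most
\[
\min_{r\in\cR}\sum_i\alpha_ir_i+t\min_i\alpha_i
\]
can be found in expected polynomial time.
\end{corollary}
\begin{IEEEproof}
A linear cost with positive coefficients can be minimized over $\cR$ in polynomial time~\cite[Sec.~III]{MPEGR16}. That algorithm uses only the ranks $\dim Y_S$, so it does not depend on the size of the field. Apply Theorem~\ref{thm:main} to a minimizer, and give all $t$ additional transmissions to a cheapest client.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We showed that every integer point of the cut-set region of cooperative data exchange becomes achievable over any finite field once $7\lceil\log_q4k\rceil$ transmissions are added, wherever they are placed. For $k\ge56$ this gives schemes, binary ones included, whose maximum load is within one transmission of the optimum.

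Two questions remain open. The first is the best constant in front of $\log_qk$. For coded instances it lies between $1$ and $7$, by Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}. The second is whether \textsc{Algorithm BE} can be derandomized. Its output is easy to verify, but the analysis uses averages over random kernels that we do not know how to compute efficiently and deterministically.

\begin{thebibliography}{99}

\bibitem{ESS10}
S.~El~Rouayheb, A.~Sprintson, and P.~Sadeghi, ``On coding for cooperative data exchange,'' in \emph{Proc. IEEE Information Theory Workshop}, 2010. arXiv:1002.1465.

\bibitem{ECS07}
S.~El~Rouayheb, M.~A.~R. Chaudhry, and A.~Sprintson, ``On the minimum number of transmissions in single-hop wireless coding networks,'' in \emph{Proc. IEEE Information Theory Workshop}, 2007. arXiv:0707.0860.

\bibitem{SSBE10}
A.~Sprintson, P.~Sadeghi, G.~Booker, and S.~El~Rouayheb, ``A randomized algorithm and performance bounds for coded cooperative data exchange,'' in \emph{Proc. IEEE ISIT}, 2010.

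\bibitem{CW14}
T.~A. Courtade and R.~D. Wesel, ``Coded cooperative data exchange in multihop networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014. arXiv:1203.3445.

\bibitem{MPEGR16}
N.~Milosavljevic, S.~Pawar, S.~El~Rouayheb, M.~Gastpar, and K.~Ramchandran, ``Efficient algorithms for the data exchange problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1502.06149.

\bibitem{DCZKS16}
N.~Ding, C.~Chan, Q.~Zhou, R.~A. Kennedy, and P.~Sadeghi, ``Fairness in communication for omniscience,'' in \emph{Proc. IEEE ISIT}, 2016. arXiv:1601.07285.

\bibitem{CN04}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{NN10}
S.~Nitinawarat and P.~Narayan, ``Perfect omniscience, perfect secrecy, and Steiner tree packing,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{MCS26}
M.~Mukherjee, S.~Chatterjee, and A.~Sethi, ``Perfect secret key generation for a class of hypergraphical sources,'' 2026. arXiv:2601.10697.

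\bibitem{L77}
L.~Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}. Academic Press, 1977.

\bibitem{JSCEEJT05}
S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{DKS15}
N.~Ding, R.~A. Kennedy, and P.~Sadeghi, ``Iterative merging algorithm for cooperative data exchange,'' in \emph{Proc. Int. Symp. on Network Coding}, 2015.

\bibitem{CAZ16}
C.~Chan, A.~Al-Bashabsheh, Q.~Zhou, N.~Ding, T.~Liu, and A.~Sprintson, ``Successive omniscience,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{R19}
B.~Rossman, ``Thresholds in the lattice of subspaces of $(\F_q)^n$,'' 2019. arXiv:1910.00656.

\bibitem{S03}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{R42}
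R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, 1942.

\bibitem{E70}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\end{thebibliography}

\end{document}
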